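# From One Interpretation to Another: Symmetries of the Canonical Probability Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjorndahl and Halpern showed that turning a probability frame into a type space requires a choice of basic facts. We ask how much the choice matters. A *dictionary* is a Borel redefinition of the basic facts, in terms of the old facts and beliefs about them, that is invertible in all models at once. We work with standard Borel frames, finitely many agents and finitely many states, at least two of each. Consider a frame in which beliefs satisfy an infinite-support condition and no profile of beliefs is shared by more worlds than there are states. We show that, outside a null set for any prescribed measure, it has an interpretation that distinguishes all its worlds, and that this interpretation is unique up to a dictionary. We deduce that a dense $G_\delta$ set of worlds of the universal type space, in the product topology, forms a single orbit under dictionaries. A countable example shows that uniqueness can fail without the condition on beliefs.

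## 1 Introduction

A type space comes with a division between facts of nature and beliefs, and a probability frame does not. Bjorndahl and Halpern [1] supply the division by interpreting a language in the frame. The primitive propositions then yield the states, and the belief formulas yield the types. The resulting type space depends on which events were declared to be basic.

How deep does this dependence go? Some changes of basic facts are plainly harmless. Given a single primitive proposition $p$, put
$$p' \;:=\; p\leftrightarrow\neg(B_1^1p\vee B_1^1\neg p).$$
Thus $p'$ means $p$ where agent 1 is unsure whether $p$, and means $\neg p$ where she is sure. By introspection, she is sure whether $p'$ exactly when she is sure whether $p$. So the same formula recovers $p$ from $p'$, in every model, and the two propositions have an equal claim to be basic. We call such an invertible redefinition a *dictionary*, allowing countable Boolean combinations of formulas in the definitions. Equivalently, a dictionary is an automorphism of the frame underlying the canonical model.

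Call an interpretation *faithful* if the translation of [1] identifies no two worlds. Our question is whether any two faithful interpretations of a frame differ by a dictionary. Each is certainly definable from the other. But the two definitions need only be mutually inverse on the given frame, whereas a dictionary must be invertible on every model, including those in which agents merely suspect that they inhabit the given frame.

Assume that frames are standard Borel and that there are finitely many agents and states, at least two of each. We answer the question positively, up to a null set, for the frames that we call *flexible* (Theorem 5). These include every frame in which no belief is finitely supported and the agents' beliefs jointly determine the world. For a frame of the latter kind, one primitive proposition is enough for a faithful interpretation, again up to a null set (Theorem 4).

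This has a surprising consequence. In the product topology, there is a dense $G_\delta$ set of worlds of the universal type space any two of which are related by a dictionary (Theorem 7). In this sense there is just one generic profile of belief hierarchies, described in many vocabularies. For arbitrary frames, however, the answer is negative. With two agents and one proposition, some countable frame has two faithful interpretations that no dictionary relates (Theorem 9).

The closest earlier work concerns redundant types, that is, distinct types with the same belief hierarchy [4, 12]. Liu [10] removes redundancy by enlarging the state space, and Yokotani [14] does so with a two-valued extra coordinate. These constructions enlarge the set of worlds, while we keep both the frame and the number of states fixed. In modal logic, Soncodi [13] studies invertible propositional substitutions and replacements of modal operators. We know of no earlier work on the automorphisms of the canonical probability frame, or on the uniqueness of faithful interpretations.

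Several ideas come from elsewhere. Theorem 4 is an analogue of the generator theorems of ergodic theory [9], where Baire category proofs are a standard tool. The density argument behind it is related to the one-to-one selection theorems of Graf and Mauldin [5]. Our involutions are in the spirit of the marker automorphisms of symbolic dynamics [6], and our counterexample uses a parity gadget in the style of Cai, Fürer and Immerman [3].

Section 2 fixes the framework. Section 3 constructs dictionaries and proves existence and uniqueness. Section 4 studies orbits in the canonical frame and what happens without flexibility. Section 5 concludes.

## 2 Preliminaries

Fix agents $I=\{1,\dots,n\}$, with $n\ge2$, and a finite set $X$ of $k\ge 2$ states. The case $k=2$ is that of one primitive proposition. All measurable spaces are standard Borel. We write $\Delta(Y)$ for the space of probability measures on $Y$, and $\psi_*\mu$ for an image measure. We use standard descriptive set theory [8], most often the Lusin–Souslin theorem: an injective Borel map has a Borel range and a Borel inverse.

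A **frame** $\mathcal F=(\Omega,(\Pr_i)_{i\in I})$ has Borel maps $\Pr_i:\Omega\to\Delta(\Omega)$ such that $\Pr_i(\omega)$ gives probability 1 to $\{\omega':\Pr_i(\omega')=\Pr_i(\omega)\}$. A **morphism** of frames is a Borel map $\psi$ with $\Pr_i(\psi(\omega))=\psi_*\Pr_i(\omega)$ for all $i$ and $\omega$. A **subframe** is a Borel set $W$ with $\Pr_i(\omega)(W)=1$ for all $i$ and all $\omega\in W$. An **interpretation** is a Borel map $c:\Omega\to X$.

A **type space** $\mathcal S=(S_i,\beta_i)_{i\in I}$ has Borel maps $\beta_i:S_i\to\Delta(X\times S_{-i})$. We leave an agent's certainty of her own type implicit. Its frame $\mathcal F_{\mathcal S}$ has worlds $X\times S$, where $S=\prod_iS_i$, and $\Pr_i(x,s)=\beta_i(s_i)\otimes\delta_{s_i}$. A **type morphism** is a profile of Borel maps $\psi_i:S_i\to S_i'$ with $\beta'_i(\psi_i(s_i))=(\mathrm{id}\times\psi_{-i})_*\beta_i(s_i)$.

We use the following facts about the **universal type space** $\mathcal U=(U_i,\bar\beta_i)_{i \in I}$ [2, 7, 11].

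- Each $U_i$ is compact and metrizable, and $\bar\beta_i:U_i\to\Delta(X\times U_{-i})$ is a homeomorphism.
- Every type space has exactly one type morphism to $\mathcal U$.
- Let $H_i^0$ be a point and $H_i^{l+1}=\Delta(X\times H^l_{-i})$. Define the beliefs of order $l$, $\eta_i^l:U_i\to H_i^l$, by $\eta_i^{l+1}(u_i)=(\mathrm{id}\times\eta^l_{-i})_*\bar\beta_i(u_i)$. Then $(\eta^l_i)_l$ embeds $U_i$ homeomorphically in $\prod_lH_i^l$.

The **canonical frame** is $\bar{\mathcal F}=\mathcal F_{\mathcal U}$, with worlds $\bar\Omega=X\times U$. Together with the projection $\chi:\bar\Omega\to X$, it is the canonical model of [1, Section 4].

Given a frame, let $T_i=\Pr_i(\Omega)$ be the set of agent $i$'s **beliefs**. It is Borel, since it equals $\{s\in\Delta(\Omega):s(\Pr_i=s)=1\}$. Let $\tau=(\Pr_i)_{i\in I}:\Omega\to T=\prod_i T_i$, and call the nonempty fibers of $\tau$ **blocks**. The beliefs of a subframe are identified with the corresponding elements of $T_i$.

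An interpretation $c$ gives a type space $\mathcal T^c=(T_i,\beta_i^c)_{i\in I}$, where $\beta_i^c(s)=(c,\tau_{-i})_*s$. Let $d^c$ be its type morphism to $\mathcal U$. The **description map** $D_c=(c,d^c\circ\tau)$ is a morphism $\mathcal F\to\bar{\mathcal F}$ with $\chi D_c=c$. It is the only such morphism, because the type coordinates $\psi_i$ of any such morphism obey the recursion
$$\eta_i^{l+1}(\psi_i(\omega))=(c,\eta^l_{-i}\circ\psi_{-i})_*\Pr\nolimits_i(\omega).\tag{1}$$
Two worlds have the same image under $D_c$ exactly when they satisfy the same formulas of the language of [1] with rational thresholds.

Call $c$ **faithful** if $D_c$ is injective, so that $D_c$ is an isomorphism onto a subframe of $\bar{\mathcal F}$. Call $c$ **separating** if it is injective on each block. Then $c$ is faithful if and only if it is separating and every $d_i^c$ is injective. For the forward direction, note that $d_i^c(s)$ determines $(D_c)_*s$, and hence $s$.

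Finally, write $\mu P_i=\int\Pr_i\,d\mu$ and $P=\frac1n\sum_iP_i$. The **reference measure** of $\mu\in\Delta(\Omega)$ is $m=\sum_{l\ge0}2^{-l-1}\mu P^l$. It satisfies $\mu\le2m$ and $mP_i\le2n\,m$.

**Lemma 1.** *Every $m$-conull Borel set contains an $m$-conull subframe.*

*Proof.* Let $W^0$ be the set, and put $W^{l+1}=\{\omega\in W^l:\Pr_i(\omega)(W^l)=1\text{ for all }i\}$. Each $W^l$ is conull because $mP_i\ll m$, and $\bigcap_lW^l$ is a subframe. ∎

## 3 Dictionaries

A **dictionary** is an automorphism $\alpha$ of the frame $\bar{\mathcal F}$. It need not preserve $\chi$. It converts each interpretation $c$ of each frame into the interpretation $\chi\alpha D_c$, whose description map is $\alpha D_c$.

Two worlds of $\bar\Omega$ give agent $i$ the same belief exactly when they have the same $i$-type. So every dictionary has the form
$$\alpha(x,u)=(\gamma(u)x,\ \alpha_1(u_1),\dots,\alpha_n(u_n)),\tag{2}$$
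where each $\alpha_i$ is a Borel bijection of $U_i$ and each $\gamma(u)$ is a permutation of $X$.

Accordingly, define a **gauge** on a frame to be a Borel map $g:T\to\mathrm{Sym}(X)$. It acts on interpretations by $(gc)(\omega)=g(\tau(\omega))\,c(\omega)$. It is **involutive** if $g(t)^2=\mathrm{id}$ for all $t$.

Any two separating interpretations $c,c'$ differ by a gauge. Indeed, the sets $\tau(\{c=a,\ c'=b\})$ are Borel by Lusin–Souslin. They specify a partial injection of $X$ at each $t$, and we extend each partial injection to a permutation in a fixed way. If all blocks have at most $k$ worlds, then a separating interpretation exists: number each block along a Borel linear order of $\Omega$. This numbering is Borel by the Lusin–Novikov theorem [8, 18.10].

### 3.1 Switching interpretations

Write $h_i^c(s)=c_*s\in\Delta(X)$ for the first-order belief of $s\in T_i$. Say that $c'$ is **fresh for** $c$ if, for each $i$, the map $h_i^{c'}$ is injective and its range is disjoint from that of $h_i^c$. Intuitively, the first-order beliefs under $c'$ are names for the types, and none of these names is in use under $c$. If $c'$ is separating and fresh for $c$, then it is faithful.

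**Lemma 2.** *Let $c$ be faithful, let $g$ be an involutive gauge, and suppose that $c'=gc$ is fresh for $c$. Then there is a dictionary $\alpha$ with $\alpha^2=\mathrm{id}$ and $\alpha D_c=D_{c'}$.*

*Proof.* Write $\beta_i^0=\beta_i^c$ and $\beta_i^1=\beta_i^{c'}$. Identify $T_i$ with the Borel set $d_i^c(T_i)\subseteq U_i$, so that $\bar\beta_i=\beta_i^0$ on $T_i$. Since $g$ is involutive, the map $(x,t_{-i})\mapsto(g(t)x,t_{-i})$ exchanges $\beta_i^0(t_i)$ and $\beta_i^1(t_i)$.

We shall attach a permutation of $X$ to each type profile of each type space $\mathcal S$, in such a way that applying these permutations does not change them.

*Step 1: decoding.* For $s_i\in S_i$, put $e(s_i)=1$ if the $X$-marginal of $\beta_i(s_i)$ equals $h_i^{c'}(t_i)$ for some $t_i\in T_i$. This $t_i$ is unique, and we call it $\mathrm{name}(s_i)$. Otherwise put $e(s_i)=0$. Both maps are Borel by Lusin–Souslin. We claim that there is exactly one profile of Borel maps $\rho_i:S_i\to U_i$ with
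$$\begin{aligned}\rho_i(s_i)&=\mathrm{name}(s_i)&&\text{if }e(s_i)=1,\\ \bar\beta_i(\rho_i(s_i))&=(\mathrm{id}\times\rho_{-i})_*\beta_i(s_i)&&\text{if }e(s_i)=0.\end{aligned}\tag{3}$$
Uniqueness holds because (3) determines the maps $\eta_i^l\rho_i$ by induction on $l$.

For existence, let $r_i:S_i\to S_i\sqcup T_i$ send $s_i$ to its name if it has one, and to itself otherwise. Make the sets $S_i\sqcup T_i$ into a type space by using $(\mathrm{id}\times r_{-i})_*\beta_i$ on $S_i$ and $\beta_i^0$ on $T_i$. Its type morphism to $\mathcal U$ is the inclusion on each $T_i$. Composing this morphism with $r$ solves (3).

*Step 2: the permutations.* Call $s_i$ *good* if $\rho_i(s_i)\in T_i$ and
$$(\mathrm{id}\times\rho_{-i})_*\beta_i(s_i)=\beta_i^{e(s_i)}(\rho_i(s_i)).$$
Let $A_i^0$ be the Borel set of good types, and put
$$A_i^{l+1}=\{s_i\in A_i^l:\beta_i(s_i)(X\times A^l_{-i})=1\},\qquad A_i=\bigcap_lA_i^l.$$
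Each type in $A_i$ gives probability 1 to $X\times A_{-i}$. Define $\gamma_{\mathcal S}(s)=g(\rho(s))$ for $s\in\prod_iA_i$, and $\gamma_{\mathcal S}(s)=\mathrm{id}$ otherwise.

A type morphism $\psi:\mathcal S\to\mathcal S'$ preserves $e$ and names. By uniqueness in (3) it preserves $\rho$, so it pulls the sets $A_i^l$ of $\mathcal S'$ back to those of $\mathcal S$. Hence
$$\gamma_{\mathcal S}=\gamma_{\mathcal S'}\circ\psi.\tag{4}$$

*Step 3: invariance.* Let $\mathcal S^*$ have the same types as $\mathcal S$, with $\beta_i^*(s_i)$ the image of $\beta_i(s_i)$ under $(x,s_{-i})\mapsto(\gamma_{\mathcal S}(s)x,s_{-i})$. We claim that $\gamma_{\mathcal S^*}=\gamma_{\mathcal S}$.

If $s_i\notin A_i$, its belief is unchanged. If $s_i\in A_i$, then
$$(\mathrm{id}\times\rho_{-i})_*\beta_i^*(s_i)=\beta_i^{1-e(s_i)}(\rho_i(s_i)).\tag{5}$$
Taking $X$-marginals and using freshness gives $e^*(s_i)=1-e(s_i)$. If $e^*(s_i)=1$, the new name of $s_i$ is $\rho_i(s_i)$. If $e^*(s_i)=0$, then (5) is the second line of (3) for $\mathcal S^*$. So $\rho$ solves (3) for $\mathcal S^*$ too.

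It follows that the two spaces have the same good types: nothing has changed outside $A_i$, and types in $A_i$ remain good by (5). The marginals on $S_{-i}$ are unchanged, so all the sets $A_i^l$ agree. This proves the claim.

*Step 4: the dictionary.* Let $\gamma=\gamma_{\mathcal U}$, let $\psi:\mathcal U^*\to\mathcal U$ be the type morphism, and put
$$\alpha(x,u)=(\gamma(u)x,\psi(u)).$$
This is a composite of frame morphisms $\bar{\mathcal F}\to\mathcal F_{\mathcal U^*}\to\bar{\mathcal F}$. By (4) and Step 3, $\gamma\circ\psi=\gamma$. Therefore $\chi\alpha^2(x,u)=\gamma(u)^2x=x$, and uniqueness of description maps gives $\alpha^2=\mathrm{id}$.

In $\mathcal T^c$ we have $e=0$, the map $\rho$ is the inclusion, and all types are good. So $\gamma=g$ on $T$, by (4). Hence $\chi\alpha D_c=gc=c'$, that is, $\alpha D_c=D_{c'}$. ∎

### 3.2 Naming types

To apply Lemma 2 we need a supply of first-order beliefs to serve as names. Suppose that all blocks have at most $k$ worlds, and let $c$ be separating. For $s\in T_i$ and $a\in X$, define a measure on $T$ by $s_a^c(E)=s(c=a,\ \tau\in E)$. Call $s$ **flexible** if, for some $a,b\in X$, the signed measure $s_a^c-s_b^c$ is not concentrated on a finite set.

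Thus $s$ fails to be flexible exactly when, outside finitely many blocks, its conditional law on almost every block is uniform on $k$ worlds. In particular, the notion does not depend on $c$. If all blocks have fewer than $k$ worlds, it just says that $s$ is not finitely supported.

A frame is **flexible** if its blocks have at most $k$ worlds and all its beliefs are flexible. The bound on blocks is necessary for any faithful interpretation to exist. Flexibility, faithfulness and freshness all pass to subframes.

Fix a flexible frame, a separating interpretation $c$, and a reference measure $m$. Let $G$ be the group of gauges modulo $\tau_*m$-null sets. It is a Polish group under the metric $d(f,f')=\tau_*m(f\ne f')$. The involutive gauges form a closed subset $J$, and we always represent its elements by gauges that are involutive everywhere.

**Lemma 3.** *There is a $G_\delta$ set $R\subseteq G\times G$ such that:*

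*(a) if $(f,f')\in R$, then $f'c$ is fresh for $fc$ on some conull subframe;*

*(b) for every $f\in G$, the set $\{g\in J:(f,gf)\in R\}$ is dense in $J$.*

*Proof.* Write $m_i=(\Pr_i)_*m$, and abbreviate $h_i^{fc}$ to $h_i^f$. Then
$$\int\|h_i^f-h_i^{f'}\|_1\,dm_i\le2\,(mP_i)(fc\ne f'c)\le4n\,d(f,f').\tag{6}$$
For Borel $B\subseteq T_i$ and $0<\varepsilon<1$, let $R(i,B,\varepsilon)$ consist of the pairs $(f,f')$ for which there are disjoint Borel sets $Y_0,Y_1,Y_2\subseteq\Delta(X)$ with
$$m_i\big\{s:\ h_i^f(s)\in Y_2\ \text{ and }\ h_i^{f'}(s)\in Y_{1_B(s)}\big\}>1-\varepsilon.\tag{7}$$
By inner regularity the three sets can be taken compact, and they can then be enlarged to disjoint open sets. For open sets, the left side of (7) is lower semicontinuous in $(f,f')$, by (6) and Fatou's lemma. So $R(i,B,\varepsilon)$ is open. Let $R$ be the intersection of the sets $R(i,B,2^{-j})$ over all $i$, all $j\geq 1$, and all $B$ in a countable algebra of Borel sets separating the points of $T_i$.

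(a) Choose witnesses to (7) for each $i,B,j$. By Borel–Cantelli, there is a conull Borel set $T_i'$ each of whose points, for each $B$, lies in the set in (7) for all large $j$. Let $s,s'\in T_i'$. Taking $j$ large for both shows that $h_i^{f'}(s)\ne h_i^f(s')$. If $s\ne s'$, taking $B$ to separate them shows that $h_i^{f'}(s)\ne h_i^{f'}(s')$. Now apply Lemma 1 to $\bigcap_i\Pr_i^{-1}(T_i')$.

(b) By the Baire category theorem in $J$, it suffices to treat a single $R(i,B,\varepsilon)$. Fix $f\in G$, $g_0\in J$ and $\delta>0$. Regard $T$ as a Borel subset of Cantor space, and let $\mathcal A$ be the countable algebra of traces of clopen sets. Disintegrate $\tau_*m=\int m^s\,dm_i(s)$ along the $i$th coordinate.

An *option* for $s\in T_i$ is a pair $(E,\kappa)$, where $E\in\mathcal A$, $m^s(E)<\delta$, and $\kappa\in\mathrm{Sym}(X)$ satisfies $\kappa^2=\mathrm{id}$. Let $g_{E,\kappa}$ equal $\kappa$ on $E$ and $g_0$ elsewhere. The *value* of the option is $h_i^{g_{E,\kappa}f}(s)$. Let $K_s$ be the set of values of options for $s$.

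We claim that $K_s$ is infinite. Choose $a,b$ such that $\lambda=s_a^{fc}-s_b^{fc}$ is not finitely supported. The closed support of $|\lambda|$ in Cantor space is infinite, so it meets infinitely many disjoint clopen sets. Each of these contains a clopen set of nonzero $\lambda$-measure. We obtain disjoint sets $E_l\in\mathcal A$ with $\lambda(E_l)\ne0$, and disjointness forces $\lambda(E_l)\to0$ and $m^s(E_l)\to0$. For large $l$, both $(E_l,\mathrm{id})$ and $(E_l,(a\,b))$ are options, and their values are at distance $2|\lambda(E_l)|$. So $K_s$ has distinct points arbitrarily close together, which proves the claim.

Partition $\Delta(X)$ into finitely many Borel cells of diameter less than $1/j$. Assign the cells independently to $Y_0,Y_1,Y_2$ with probabilities $\varepsilon/4$, $\varepsilon/4$, $1-\varepsilon/2$. Say that $s$ is *served* if $h_i^f(s)\in Y_2$ and $K_s$ meets $Y_{1_B(s)}$. If $K_s$ meets $N_j(s)$ cells, the probability that $s$ is not served is at most
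$$\varepsilon/2+(1-\varepsilon/4)^{N_j(s)}.$$
Since $K_s$ is infinite, $N_j(s)\to\infty$. By bounded convergence and Fubini's theorem, for some $j$ and some assignment the served beliefs have $m_i$-measure greater than $1-\varepsilon$.

For served $s$, let $(E(s),\kappa(s))$ be the first option, in a fixed enumeration, whose value lies in $Y_{1_B(s)}$. For other $s$, take $(\emptyset,\mathrm{id})$. Then $g(t)=g_{E(t_i),\kappa(t_i)}(t)$ defines an involutive gauge with $d(g,g_0)\le\delta$. By introspection, $\tau_*s$ is concentrated on $\{t:t_i=s\}$, so $h_i^{gf}(s)$ is the value of the option chosen for $s$. Thus $(f,gf)$ satisfies (7). ∎

### 3.3 Existence and uniqueness

**Theorem 4.** *Let $\mathcal F$ be a flexible frame and let $\mu\in\Delta(\Omega)$. Some subframe $W$ with $\mu(W)=1$ has a faithful interpretation in $X$. It can be chosen so that each agent's first-order belief determines her type.*

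*Proof.* Take a separating $c$ and the reference measure of $\mu$. By Lemma 3, some $gc$ is fresh for $c$ on a conull subframe. It is also separating, and hence faithful there. ∎

**Theorem 5.** *Let $c$ and $c'$ be faithful interpretations of a flexible frame, and let $\mu\in\Delta(\Omega)$. There are a dictionary $\alpha$ and a subframe $W$ with $\mu(W)=1$ such that $\alpha D_c=D_{c'}$ on $W$. Moreover, $\alpha$ can be taken to be a product of at most four involutions.*

*Proof.* Use the reference measure of $\mu$, and write $c'=f'c$. For $f\in G$, put
$$Z_f=\{(g_1,g_2)\in J^2:\ (f,g_1f)\in R\ \text{ and }\ (g_1f,g_2g_1f)\in R\}.$$
This set is $G_\delta$, and it is dense by two applications of Lemma 3(b).

Consider the continuous map $M_f:J^2\to G$ given by $M_f(g_1,g_2)=g_2g_1f$. Every permutation of $X$ is a product of two permutations of order at most 2, so $M_f$ is onto. It is also open: to factor a gauge close to $g_2g_1f$, we need only change $g_1$ and $g_2$ where the two gauges differ.

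It follows that $M_f(Z_f)$ is comeager. Indeed, it is analytic and so has the Baire property. If it were not comeager, it would miss a dense $G_\delta$ subset of some nonempty open set $O$. The preimage of that subset would be a dense $G_\delta$ subset of the nonempty open set $M_f^{-1}(O)$ that misses $Z_f$, which is impossible.

Hence $M_1(Z_1)$ meets $M_{f'}(Z_{f'})$. By Lemmas 1 and 3(a), on some conull subframe $W$ we have a chain
$$c,\qquad g_1c,\qquad g_2g_1c=g_2'g_1'c',\qquad g_1'c',\qquad c',$$
with involutive gauges $g_1,g_2,g_1',g_2'$. Reading from either end toward the middle, each term is fresh for the one before. All five are therefore faithful on $W$, and four applications of Lemma 2 to the frame $W$ give $\alpha$. ∎

The null set lies in the given frame only. The dictionary is defined and invertible at every world of $\bar\Omega$. If the frame is countable, a measure $\mu$ of full support removes the null set from both theorems. In general, $\mu$ can be a common prior, or the point mass at a world of interest.

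## 4 Orbits in the Canonical Frame

### 4.1 Flexible worlds

Two worlds, possibly of different frames, are **locally isomorphic** if some isomorphism between subframes containing them takes one to the other. This notion makes no mention of states. A world is **flexible** if it lies in a flexible subframe.

**Corollary 6.** *Every flexible world of any frame is locally isomorphic to a world of $\bar{\mathcal F}$. A flexible world of $\bar{\mathcal F}$ is carried to another world by some dictionary if and only if the two are locally isomorphic.*

*Proof.* The first claim is Theorem 4 with a point mass. For the second, let $\theta:W\to W'$ be an isomorphism of subframes with $\theta(\omega)=\omega'$. After shrinking $W$, we may assume that it is flexible. Apply Theorem 5 to $c=\chi|_W$, $c'=\chi\theta$ and $\mu=\delta_\omega$, noting that $D_c$ is the inclusion and $D_{c'}=\theta$. The converse is immediate. ∎

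### 4.2 Generic worlds

We now single out one frame. A **word** is a finite sequence $w=i_1\cdots i_l$ of agents with no two consecutive letters equal. The worlds of the **tree frame** are the sequences
$$\sigma=(i_1,r_1)\cdots(i_l,r_l),$$
where $i_1\cdots i_l$ is a word and $r_1,\dots,r_l\in(0,1)$. The empty sequence is the **root**. Let $\sigma^{-j}$ be $\sigma$ without its last entry if that entry belongs to agent $j$, and $\sigma$ itself otherwise. Define $\Pr_j(\sigma)$ to be the law of $\sigma^{-j}(j,r)$ for uniformly distributed $r$.

This belief is atomless and determines $\sigma^{-j}$. Since $n\ge2$, the longest of the sequences $\sigma^{-j}$ is $\sigma$. So blocks are singletons, and the tree frame is flexible.

Let $\lambda_w$ be Lebesgue measure on the worlds with word $w$. The reference measure of the point mass at the root is a combination of all the $\lambda_w$ with positive coefficients. Every subframe containing the root is conull for it.

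**Theorem 7.** *The worlds of $\bar{\mathcal F}$ that are locally isomorphic to the root of the tree frame form a dense $G_\delta$ subset of $\bar\Omega$, and a single orbit under dictionaries.*

*Proof.* Call this set $O$. It is a single orbit by Corollary 6. Write $u_j(\omega)$ for the $j$-type of a world $\omega \in \bar\Omega$.

*Unraveling.* Identify $X\times U_{-j}$ with $[0,1]$ by a Borel isomorphism. For $u\in U_j$ and $r\in(0,1)$, let $Q_j(u,r)$ be the world whose $j$-type is $u$ and whose other coordinates are the $r$-quantile of $\bar\beta_j(u)$. The map $Q_j$ is Borel. The map $Q_j(u,\cdot)$ sends Lebesgue measure to $\bar\beta_j(u)\otimes\delta_u$, and it is injective if this measure is atomless. Given $\omega\in\bar\Omega$, define $F_\omega$ on the tree frame by
$$F_\omega(\text{root})=\omega,\qquad F_\omega(\sigma(j,r))=Q_j\big(u_j(F_\omega(\sigma)),r\big).$$
Since $F_\omega(\sigma)$ and $F_\omega(\sigma^{-j})$ have the same $j$-type, $F_\omega$ is a morphism.

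*$O$ is dense.* Fix $\omega$ and put $c=\chi F_\omega$, so that $D_c=F_\omega$. Blocks are singletons, so $c$ is separating. By Lemma 3, choose $g_N\in J$ with $d(g_N,1)<2^{-N}$ and $(1,g_N)\in R$. By Borel–Cantelli and Lemma 1, there is a conull subframe on which every $c_N=g_Nc$ is faithful and $c_N\to c$ pointwise. By (1), bounded convergence and induction on the order, the beliefs of each order under $c_N$ converge to those under $c$ at every world of this subframe. So the worlds $D_{c_N}(\text{root})$, which lie in $O$, converge to $\omega$.

*$O$ is $G_\delta$.* For $w=i_1\cdots i_l$, put $\mu_w^\omega=\delta_\omega P_{i_1}\cdots P_{i_l}$. This depends continuously on $\omega$, and it is the image of $\lambda_w$ under any morphism taking the root to $\omega$. We claim that $\omega\in O$ if and only if the following conditions hold.

1. For all $w$ and $j$, the belief $\Pr_j(\omega')$ is atomless for $\mu_w^\omega$-almost every $\omega'$.
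2. Whenever $wj$ is a word, $u_j$ is injective on a $\mu_w^\omega$-conull Borel set.
3. The measures $\mu_w^\omega$ are pairwise mutually singular.

The corresponding conditions hold at the root, with $\Pr_j$ in place of $u_j$, and they transfer along local isomorphisms.

Conversely, assume the three conditions. We show by induction on $w$ that $F_\omega$ is injective on a $\lambda_w$-conull Borel set $E_w$. This is trivial for the empty word. Given $E_w$ and a word $wj$, conditions 1 and 2 give a conull Borel set $E\subseteq E_w$ on which $u_j\circ F_\omega$ is injective and takes only types with atomless beliefs as values. Then $F_\omega$ is injective on $E_{wj}=\{\sigma(j,r):\sigma\in E,\ 0<r<1\}$, since the $j$-type of the image determines $\sigma$, and the quantile then determines $r$. By condition 3, the sets $E_w$ can be shrunk to conull sets with disjoint images. By Lemma 1, $F_\omega$ is injective on a subframe containing the root. So $\omega\in O$.

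It remains to see that each condition is $G_\delta$. For condition 1, the atomless measures form a $G_\delta$ set, as do the measures giving probability 1 to a fixed $G_\delta$ set. Condition 2 says that
$$\inf_{\xi\in C(U_j)}\int|\varphi-\xi\circ u_j|\,d\mu_w^\omega=0$$
for every $\varphi$ in a countable dense subset of $C(\bar\Omega)$. Condition 3 says that, for $w\ne w'$,
$$\inf_{\varphi\in C(\bar\Omega,[0,1])}\Big(\int\varphi\,d\mu_w^\omega+\int(1-\varphi)\,d\mu_{w'}^\omega\Big)=0.$$
These infima are nonnegative and upper semicontinuous in $\omega$, so their zero sets are $G_\delta$. ∎

Consequently, every set of worlds that is invariant under dictionaries is meager or comeager. By (2) and the Kuratowski–Ulam theorem, each $U_i$ also has a comeager orbit.

Discontinuous dictionaries are essential here. The space $U$ is connected, so for a continuous dictionary the map $\gamma$ in (2) is constant, and the dictionary merely permutes the names of the states.

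### 4.3 Without flexibility

Existence fails for simple reasons. Take $k+1$ worlds, at each of which every agent is certain of that world. Blocks are singletons, but any interpretation gives two worlds the same description. Still, Lemma 2 covers many finite frames.

**Proposition 8.** *Let $\mathcal F$ be a finite frame with singleton blocks, in which each belief has at least $3n$ worlds in its support. Suppose that, for each $i$, the numbers $s(E)$ are pairwise distinct as $s$ ranges over $T_i$ and $E$ over the nonempty proper subsets of the support of $s$. Then $\mathcal F$ has a faithful interpretation, and any two are related by a dictionary.*

*Proof.* Index the supports by the pairs $(i,s)$ with $s\in T_i$. Each world lies in at most $n$ of them, so any $j$ supports cover at least $3j$ worlds. By Hall's theorem we can choose pairwise disjoint triples, one in each support.

Let $c,c'$ be any interpretations, and fix distinct $a,b\in X$. Choose $c'':\Omega\to\{a,b\}$ so that, on each triple, $\{c''=a\}$ is a nonempty proper subset that differs from both $\{c=a\}$ and $\{c'=a\}$. By hypothesis, $c''$ is fresh for both $c$ and $c'$, and in particular it is faithful. As blocks are singletons, it differs from each by an involutive gauge. When $c$ and $c'$ are faithful, apply Lemma 2 twice. ∎

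Uniqueness does not hold in general. We build a configuration of types that has a countably infinite set of copies in the canonical frame, and then compare an agent who considers all the copies possible with one who omits a single copy.

**Theorem 9.** *Let $n=k=2$. There is an isomorphism $\theta$ between two countable subframes of $\bar{\mathcal F}$, and a world $\omega$ in its domain, such that no dictionary takes $\omega$ to $\theta(\omega)$. In particular, no dictionary relates the faithful interpretations $\chi$ and $\chi\theta$ of that domain.*

*Proof.* For $\nu\in\Delta(U_{-i})$, let $[\nu]\in U_i$ be the type with belief $\mathrm{unif}_X\otimes\nu$. By (2), every dictionary satisfies $\alpha_i[\nu]=[(\alpha_{-i})_*\nu]$. The equations $o_1=[\delta_{o_2}]$ and $o_2=[\delta_{o_1}]$ have a unique solution, which every dictionary therefore fixes.

*A hypergraph.* Let $V=\{1,2,\dots\}$, and write $a_l=2l-1$ and $b_l=2l$. Take as edges the sets $\{a_l,a_{l+1}\}$ and $\{a_l,b_l,b_{l+1}\}$ for $l\ge1$. Call $x\in X^V$ *proper* if it is constant on no edge. This means that the values $x(a_l)$ alternate, and that $x(b_l)=x(a_l)$ implies $x(b_{l+1})=x(a_{l+1})$. So the set of proper colorings is countably infinite. For each $v$, the set $\mathcal E_v$ of edges containing $v$ is finite and nonempty.

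*A gadget.* For $v\in V$ and $z_1,\dots,z_d\in U_1$, put
$$\langle z_1,\dots,z_d\rangle_v=\Big[(1-2^{-v})\,\delta_{o_1}+2^{-v}\sum_{j=1}^d\frac{2^{j-1}}{2^d-1}\,\delta_{z_j}\Big]\in U_2.$$
If no $z_j$ equals $o_1$, this type differs from $o_2$ and determines its *tag* $v$. Given $d$, it also determines the tuple, since the weights have distinct subset sums.

For $K\subseteq\mathcal E_v$, form a list of vertices that begins with $v$ and continues with the edges of $\mathcal E_v$ in a fixed order. Write an edge in increasing order if it is outside $K$, and shift it cyclically by one place if it is in $K$. For $y\in U_1^V$, let $q_{v,K}(y)$ be the result of applying $\langle\cdots\rangle_v$ to the values of $y$ along this list. Let $\zeta_v^0(y)$ and $\zeta_v^1(y)$ be the laws of $q_{v,K}(y)$ when $K$ is uniform among the subsets of even and of odd size, respectively. If $y$ omits the value $o_1$, then
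$$\zeta_v^0(y)=\zeta_v^1(y)\iff y\text{ is constant on some edge in }\mathcal E_v.\tag{8}$$
Indeed, if $y$ is constant on $E$, then $K\mapsto K\mathbin\triangle\{E\}$ reverses parity and preserves $q_{v,K}(y)$. If there is no such edge, then $K\mapsto q_{v,K}(y)$ is injective.

For $x\in X^V$, let $y^x\in U_1^V$ be the unique solution of
$$\bar\beta_1(y_v)=\tfrac12\,\delta_{(x(v),o_2)}+\tfrac12\,\mathrm{unif}_X\otimes\Big(2^{-v}\zeta_v^1(y)+\sum_{v'\ne v}2^{-v'}\zeta_{v'}^0(y)\Big),\qquad v\in V.\tag{9}$$
There is exactly one solution because (9), together with the definitions of the $q_{v,K}$ and the $o_i$, describes a countable type space, and solutions correspond to its type morphisms into $\mathcal U$. The type $y_v^x$ gives probability $3/4$ to the state $x(v)$. So it determines $x(v)$ and differs from $o_1$.

*Claim 1: $v\mapsto y_v^x$ is injective if and only if $x$ is proper.* Write $y=y^x$. Suppose that $y_v=y_{v'}$ with $v\ne v'$. Comparing the parts with tag $v$ in (9) gives $\zeta_v^1(y)=\zeta_v^0(y)$. By (8), $y$ is constant on an edge, and hence so is $x$.

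Conversely, suppose that $x$ is constant on an edge $E$. We show that $\eta_1^l(y_v)$ is the same for all $v\in E$. This is clear for $l=0,1$. If it holds for $l$, then for $v\in E$ the types $q_{v,K}(y)$ and $q_{v,K\triangle\{E\}}(y)$ agree at order $l+1$. So $\zeta_v^0(y)$ and $\zeta_v^1(y)$ have the same image under $\eta_2^{l+1}$, and (9) gives the assertion for $l+2$. Hence $y$ is constant on $E$.

*Claim 2: as $x$ ranges over proper colorings, the types $y_v^x$ are pairwise distinct, and so are the types $q_{v,K}(y^x)$.* For each $v'$, the types with tag $v'$ to which $y_v^x$ gives positive probability all have first entry $y_{v'}^x$, and this entry determines $x(v')$. So $y_v^x$ determines $x$, and then $v$ by Claim 1. The type $q_{v,K}(y^x)$ determines $v$ by its tag, $x$ by its first entry, and $K$ by the remaining entries.

*Claim 3: every dictionary permutes the set $Z=\{y_1^x:x\text{ proper}\}$.* We have $\alpha_2(q_{v,K}(y))=q_{v,K}(\alpha_1\circ y)$. So by (2), $\alpha_1\circ y^x$ solves (9) for the coloring $x'(v)=\gamma(y_v^x,o_2)\,x(v)$. Thus $\alpha_1\circ y^x=y^{x'}$. Since $\alpha_1$ is injective, Claim 1 shows that $x'$ is proper when $x$ is. Hence $\alpha_1(Z)\subseteq Z$, and the same holds for $\alpha^{-1}$.

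*The two worlds.* Enumerate the proper colorings as $x^1,x^2,\dots$, and put $z_j=y_1^{x^j}$. Define types of agent 2 by
$$t=\Big[\sum_{j\ge1}2^{-j}\delta_{z_j}\Big],\qquad t'=\Big[\sum_{j\ge1}2^{-j}\delta_{z_{j+1}}\Big].$$
They give $o_1$ probability 0, so they differ from $o_2$ and from every $q_{v,K}(y^x)$. Let
$$S_1=\{o_1\}\cup\{y_v^{x^j}\}_{j,v},\qquad S_2=\{o_2,t\}\cup\{q_{v,K}(y^{x^j})\}_{j,v,K}.$$
Define $S_1'$ and $S_2'$ in the same way, using only $j\ge2$ and with $t'$ in place of $t$. Both $X\times S$ and $X\times S'$ are countable subframes.

By Claim 2, there are bijections $S_i\to S_i'$ that replace $j$ by $j+1$, send $t$ to $t'$, and fix the $o_i$. Extend them to a map $\theta$ on worlds by exchanging the two states over the profile $(y_v^{x^j},o_2)$ whenever $x^j(v)\ne x^{j+1}(v)$, and leaving the state unchanged elsewhere. The only type that gives such a profile positive probability is $y_v^{x^j}$. So (9) and the definitions of the other types show that $\theta$ is a frame isomorphism.

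It takes $\omega=(a,o_1,t)$ to $(a,o_1,t')$, for either state $a$. A dictionary doing the same would satisfy $\alpha_2(t)=t'$, and hence $\alpha_1(Z)=Z\setminus\{z_1\}$. This contradicts Claim 3. ∎

## 5 Conclusion

The passage from frames to type spaces needs a choice of basic facts. For flexible frames, a faithful choice exists and is unique up to a dictionary, outside a null set. For generic worlds of the canonical model, even the frame is locally always the same, so all differences among them come from the interpretation. Theorem 9 shows that, without flexibility, the position of a subframe inside the canonical frame can carry information that the subframe alone does not. We do not know whether this can happen for a finite subframe, or whether the null set in Theorem 4 can be removed for uncountable frames.

## References

1. A. Bjorndahl and J. Y. Halpern. From type spaces to probability frames and back, via language. *TARK 2017*. arXiv:1707.08738.
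2. A. Brandenburger and E. Dekel. Hierarchies of beliefs and common knowledge. *Journal of Economic Theory* 59 (1993).
3. J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12 (1992).
4. J. C. Ely and M. Pęski. Hierarchies of belief and interim rationalizability. *Theoretical Economics* 1 (2006).
5. S. Graf and R. D. Mauldin. Measurable one-to-one selections and transition kernels. *American Journal of Mathematics* 107 (1985).
6. G. A. Hedlund. Endomorphisms and automorphisms of the shift dynamical system. *Mathematical Systems Theory* 3 (1969).
7. A. Heifetz and D. Samet. Topology-free typology of beliefs. *Journal of Economic Theory* 82 (1998).
8. A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
9. W. Krieger. On entropy and generators of measure-preserving transformations. *Transactions of the AMS* 149 (1970).
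10. Q. Liu. On redundant types and Bayesian formulation of incomplete information. *Journal of Economic Theory* 144 (2009).
11. J.-F. Mertens and S. Zamir. Formulation of Bayesian analysis for games with incomplete information. *International Journal of Game Theory* 14 (1985).
12. A. Perea and W. Kets. When do types induce the same belief hierarchy? CMS-EMS Discussion Paper 1586, Northwestern University, 2015.
13. A. Soncodi. Automorphisms of the lattice of classical modal logics, arXiv:2103.12709; and A characterization of non-iterative normal modal logics, arXiv:2103.13918.
14. A. Yokotani. The sequential belief representation of Harsanyi type spaces with redundancy. Working paper (cited from memory, and not used in any proof).
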